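# Sharp lower bounds for inverse-free methods for generalized least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine what can be achieved, in exact arithmetic, by methods which multiply by $W$ but do not invert it when solving

$$\min\,(Ax-b)^{\mathrm T}W^{-1}(Ax-b).$$

Here $A\in\mathbb R^{m\times n}$ has rank $n$, $b\notin\operatorname{range}A$, and $I\preceq W\preceq\beta I$ with $\beta>1$. With fewer than $m-n$ products, no method, even a randomized one, can guarantee to reduce the error of the ordinary least squares solution. If principal submatrices of order at most $t$ may also be inverted, the threshold for generic $A$ and $b$ is exactly $\min\{m-n,\,m-t+1\}$ block relaxation steps. In particular, an error bound stated by Yuan and Iusem fails, and no change of algorithm repairs it. We find the optimal replacement. Relative to the minimal residual, the least worst-case error of a deterministic method with $k<m-n$ products is exactly $1/\sinh((k+1)\theta)$, where $\cosh\theta=(\beta+1)/(\beta-1)$. A parameter-free method attains this within a factor $2\mathrm e$, while the conjugate gradient method can miss it by an unbounded factor.

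*Keywords:* Generalized least squares problems; Preconditioned conjugate gradient method; Lower bounds; Matrix-vector complexity

*AMS classifications:* 65F20, 65F10, 68Q17

## 1. Introduction

Yuan and Iusem [16] proposed a conjugate gradient (CG) method for the generalized least squares problem

$$\min_{x\in\mathbb R^n}(Ax-b)^{\mathrm T}W^{-1}(Ax-b),\tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ has rank $n<m$ and $W$ is symmetric positive definite. Its attraction is that $W$ enters only through products, whereas the 2-cyclic SOR method discussed in [16] solves systems with a principal submatrix of $W$. Suppose that the first $n$ rows of $A$ form a nonsingular matrix $A_1$. Let $A_2$ consist of the other rows, and put

$$P=A_2A_1^{-1},\qquad Z=\begin{pmatrix}-P^{\mathrm T}\\ I\end{pmatrix}.$$

**Algorithm 1.1** (Yuan and Iusem).

(1) Obtain $r_2^{(k)}$ by $k$ CG steps, starting from zero, for $Z^{\mathrm T}WZr_2=Z^{\mathrm T}b$;

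(2) Obtain $x^{(k)}$ from the first $n$ equations of $Ax=b-WZr_2^{(k)}$.

This takes $k$ products with $W$, and $x^{(m-n)}$ is the solution $x^*$ of (1.1). Write $\operatorname{err}(x)=\|A(x-x^*)\|_{W^{-1}}$. Theorem 3.4 of [16] states that

$$\operatorname{err}(x^{(k)})\le\frac{\operatorname{err}(x^{(0)})}{T_k\big(\frac{\kappa+1}{\kappa-1}\big)},\qquad \kappa=(1+\|P\|_2^2)\operatorname{cond}(W),\tag{1.2}$$

where $T_k$ is the Chebyshev polynomial of the first kind. The corresponding estimate for $r_2^{(k)}$ is correct. However, the passage to $x^{(k)}$ in [16, (3.15)] uses $Zr_2^{(k)}=W^{-1}(b-Ax^{(k)})$, which holds only at the solution. For example, let $0<\tau\le1$ and

$$A=\begin{pmatrix}1\\0\\0\end{pmatrix},\qquad b=\begin{pmatrix}0\\1\\1\end{pmatrix},\qquad W=\begin{pmatrix}2&1&\tau-2\\1&2&0\\\tau-2&0&4\end{pmatrix}.$$

Then $x^*=-\tau/4$, $x^{(0)}=0$ and $x^{(1)}=(1-\tau)/3$. The first step multiplies the error by $(4-\tau)/(3\tau)$. This is unbounded as $\tau\to0$, although $\kappa$ stays bounded. It is therefore natural to ask whether another inverse-free method has a bound of the form (1.2), and what the best valid bound is.

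The closest earlier lower bounds concern linear systems. For deterministic methods they are due to Nemirovsky and Yudin [11] and, following Traub and Woźniakowski [14], to Chou [4] and Nemirovsky [10]. For arbitrary products, these bounds either lose a constant factor or need a dimension of about twice the number of products. Randomized methods were treated by Braverman et al. [2] and by Dereziński, Epperly and Meyer [5]; see also [3, 13]. For positive definite systems of large dimension, the bound in [5] is optimal up to a constant factor in the number of products. That paper also shows that transpose-free methods for nonsymmetric systems can need as many products as the dimension.

These results do not settle (1.1). Here only $n$ numbers are wanted, possibly just one. Moreover, a method may work from $b$, from the columns of $A$, or from any adaptive mixture of them.

In this paper we answer both questions. First, we find the number of operations below which even a randomized method cannot guarantee any reduction of the initial error. It is $m-n$ for products alone. When solves with an arbitrary family of principal submatrices are allowed, we determine it exactly for almost every $b$, and within one for every $b$. Second, we find the exact minimax error, relative to the minimal residual, of deterministic methods using $k$ products. This result holds for each fixed $A$ and $b$, all the way up to finite termination. Its case $k=0$ is a form of the Kantorovich bound on the inefficiency of ordinary least squares (see [1]).

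Section 2 defines the class of methods and gives two algorithms. The threshold for error reduction is established in Section 3, and the optimal error bound in Section 4. In Section 5, Algorithm 1.1 and a minimal residual algorithm are compared with the optimum. Section 6 contains some remarks.

Throughout, arithmetic is exact and $b\notin\operatorname{range}A$. We write $\|x\|_D=\sqrt{x^{\mathrm T}Dx}$, $A^+=(A^{\mathrm T}A)^{-1}A^{\mathrm T}$, and

$$\varepsilon(x)=\frac{\operatorname{err}(x)}{\|b-Ax^*\|_{W^{-1}}}.$$

Thus the objective in (1.1) equals $1+\varepsilon(x)^2$ times its minimum. For $\beta>1$, let $\mathcal W_\beta$ be the set of symmetric matrices with $I\preceq W\preceq\beta I$, and put

$$s=\sqrt\beta,\qquad \rho=\mathrm e^{-\theta}=\frac{s-1}{s+1},\qquad\text{so that}\quad \cosh\theta=\frac{\beta+1}{\beta-1},\quad \sinh\theta=\frac{2s}{\beta-1}.$$

## 2. Inverse-free algorithms

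Fix a family $\mathcal S$ of subsets of $\{1,\dots,m\}$ which contains $\emptyset$. In one *call*, a method chooses $S\in\mathcal S$ and $f\in\mathbb R^m$. It receives the pair $(y,Wy)$ determined by

$$(Wy)_i=f_i\quad(i\in S),\qquad y_i=f_i\quad(i\notin S).\tag{2.1}$$

For $S=\emptyset$ this is a product with $W$. In general it is a block relaxation step: a solve with the principal submatrix $W_{SS}$, together with the accompanying products.

A *deterministic method* chooses each call, and finally its output $x$, as a function of the previous answers. These functions may depend in any way on $A$, $b$, a starting vector, and a set known to contain $W$. Only calls are counted. A *randomized method* also depends on a random seed. In Section 3 we assume that the output is a Borel function of the seed and $W$.

The following algorithms use products only. Let $\Pi=I-AA^+$ be the orthogonal projector onto $\mathcal N=\ker A^{\mathrm T}$, and let $E$ be the restriction of $\Pi W$ to $\mathcal N$. If $W\in\mathcal W_\beta$, then $I\preceq E\preceq\beta I$. The weighted residual $r^*=W^{-1}(b-Ax^*)$ belongs to $\mathcal N$ and satisfies

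$$Er^*=\Pi b,\qquad x^*=A^+(b-Wr^*),\qquad \|r^*\|_E=\|b-Ax^*\|_{W^{-1}}.\tag{2.2}$$

Applying CG to (2.2) gives the projected CG method [8], which Foschi [6] studied for (1.1). We use instead the Chebyshev semi-iteration [7], with the polynomials $U_k$ of the second kind in place of $T_k$.

**Algorithm 2.1.**

(1) Set $r^{(-1)}=r^{(0)}=0$ and $x^{(0)}=A^+b$;

(2) For $j=0,\dots,k-1$, compute

$$\omega_j=1+\frac{\sinh j\theta}{\sinh((j+2)\theta)},$$

$$r^{(j+1)}=\omega_j\Big[r^{(j)}+\frac2{\beta+1}\big(b-Ax^{(j)}-Wr^{(j)}\big)\Big]+(1-\omega_j)r^{(j-1)},$$

$$x^{(j+1)}=A^+(b-Wr^{(j+1)}).$$

Since $b-Ax^{(j)}-Wr^{(j)}=E(r^*-r^{(j)})$, the three-term recurrence for $U_j$ gives

$$r^*-r^{(k)}=p_k(E)r^*,\qquad p_k(\lambda)=\frac{U_k(\ell(\lambda))}{U_k(\cosh\theta)},\qquad \ell(\lambda)=\frac{\beta+1-2\lambda}{\beta-1}.\tag{2.3}$$

The second algorithm needs no information about the spectrum of $W$.

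**Algorithm 2.2.**

(1) Let $r^{(k)}$ minimize $\|\Pi b-Er\|_2$ over $r\in\operatorname{span}\{\Pi b,E\Pi b,\dots,E^{k-1}\Pi b\}$;

(2) Set $x^{(k)}=A^+(b-Wr^{(k)})$.

Each algorithm obtains $x^{(k)}$ from $k$ products with $W$.

## 3. Reduction of the initial error

Let $A_S$ and $b_S$ consist of the rows of $A$ and $b$ indexed by $S$, and define

$$\nu=\max_{S\in\mathcal S}\big(|S|-\operatorname{rank}(A_S,b_S)\big).$$

For products alone, $\nu=0$. If $L_S$ is the space of vectors vanishing on $S$, then

$$\dim\big(\operatorname{range}(A,b)+L_S\big)=m-|S|+\operatorname{rank}(A_S,b_S)\ge m-\nu\qquad(S\in\mathcal S).\tag{3.1}$$

We work with $X=W^{-1}$. Let $a_1,\dots,a_n$ be the columns of $A$, and put $h(X)=a_1^{\mathrm T}Xb$. A *cell of order $j$* is a set

$$\mathcal X=\{X=X^{\mathrm T}\succ0:\ (X-X_1)U=0\},$$

where $X_1$ is symmetric positive definite and $U$ is a $j$-dimensional subspace with

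$$a_2,\dots,a_n\in U,\qquad U\cap\operatorname{span}\{a_1,b\}=\{0\}.\tag{3.2}$$

A cell is an open subset of an affine space, whose Lebesgue measure we denote by vol. The affine function $h$ is not constant on a cell, because $a_1$ and $b$ are independent modulo $U$.

Two lemmas prepare the lower bound. The first says that, near almost every point where $h=0$, a call divides a cell smoothly into smaller cells.

**Lemma 3.1.** *Fix a call and a cell $\mathcal X$ of order $j\le m-\nu-3$, and let $\mathcal X_0=\mathcal X\cap\{h=0\}$. Suppose that the answer to the call is not constant on $\mathcal X$. Then there is a relatively closed set $\mathcal Z$ of measure zero in $\mathcal X_0$ with the following property. Near each point of $\mathcal X_0\setminus\mathcal Z$, there are smooth coordinates $(\xi,h,\zeta)$ on $\mathcal X$ such that each set $\xi=\mathrm{const}$ is an open subset of a cell of order $j+1$ on which the answer is constant.*

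**Proof.** Let $(S,f)$ be the call, and put $H=U+\operatorname{span}\{a_1,b\}$. This space contains $\operatorname{range}(A,b)$ and has dimension less than $m-\nu$. By (3.1), $L_S\not\subset H$. Hence, if the columns of $Q$ form a basis of $L_S$, there is a vector $w\perp H$ with $Q^{\mathrm T}w\ne0$.

The answer is $(Xu,u)$, where $u=u(X)$ is the unique solution of

$$u-f\in L_S,\qquad Q^{\mathrm T}(Xu-f)=0.$$

Therefore $X'$ gives the same answer as $X$ if and only if $(X'-X)u(X)=0$. As the answer is not constant, $u(X)\notin U$ for every $X\in\mathcal X$. The function $u$ is smooth, and its derivative in a direction $\Delta$ is

$$\dot u=-Q(Q^{\mathrm T}XQ)^{-1}Q^{\mathrm T}\Delta u.\tag{3.3}$$

Let $\mathcal Z=\{X\in\mathcal X_0:w^{\mathrm T}u(X)=0\}$. At a point of $\mathcal Z$, choose $p\perp U$ with $p^{\mathrm T}u=1$, and take $\Delta=wp^{\mathrm T}+pw^{\mathrm T}$. Then $\Delta U=0$ and $a_1^{\mathrm T}\Delta b=0$, so $\Delta$ is tangent to $\mathcal X_0$. Also $\Delta u=w$, and (3.3) gives

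$$w^{\mathrm T}\dot u=-w^{\mathrm T}Q(Q^{\mathrm T}XQ)^{-1}Q^{\mathrm T}w<0.$$

Thus $\mathcal Z$ is empty or a smooth hypersurface of $\mathcal X_0$, and it has measure zero.

Near a point of $\mathcal X_0\setminus\mathcal Z$ we have $w^{\mathrm T}u(X)\ne0$, so $u(X)\notin H$. Then $U'=U+\operatorname{span}\{u(X)\}$ satisfies (3.2), and the level set of the answer through $X$ is a cell of order $j+1$. By (3.3), the derivative $(\Delta u+X\dot u,\dot u)$ of the answer vanishes exactly when $\Delta u=0$. Its kernel is therefore the tangent space of this cell, whose dimension does not depend on $X$. The constant rank theorem gives local coordinates in which the level sets are $\xi=\mathrm{const}$. Since $h$ has nonzero derivative along a cell, it can be taken as one of the remaining coordinates. □

Call a Borel subset $\mathcal B$ of a cell $\mathcal X$ *thin* if, for every compact $\mathcal K\subset\mathcal X$,

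$$\operatorname{vol}\big(\mathcal B\cap\mathcal K\cap\{|h|\le\delta\}\big)=o(\delta)\qquad(\delta\to0).\tag{3.4}$$

**Lemma 3.2.** *Let $\mathcal X$ be a cell of order $j$. Let $x(X)$ be the output of a deterministic method with at most $k$ calls, where $j+k\le m-\nu-2$. Then, for every $c>0$, the set*

$$\mathcal B=\{X\in\mathcal X:\ 0<\|x(X)\|_2\le c\,|h(X)|\}$$

*is thin.*

**Proof.** We use induction on $k$. If no call is made, the output is constant, so $\mathcal B\cap\{|h|\le\delta\}$ is empty for small $\delta$. Suppose that a first call is made. If its answer is constant on $\mathcal X$, it can be omitted. Otherwise Lemma 3.1 applies.

First let $\mathcal K$ be a closed box in one of the coordinate systems $(\xi,h,\zeta)$ of that lemma. For fixed $\xi$, the slice of the box is a compact subset of a cell of order $j+1$, on which at most $k-1$ calls remain. By induction, the part of this slice in $\mathcal B\cap\{|h|\le\delta\}$ has $(h,\zeta)$-measure $o(\delta)$. This measure is also $O(\delta)$ uniformly in $\xi$, because $h$ is a coordinate. The Jacobian of the coordinates is bounded on the box. Hence Fubini's theorem and dominated convergence give (3.4).

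Now let $\mathcal K$ be any compact set and $\eta>0$. Cover $\mathcal Z\cap\mathcal K$ by a relatively open set $O\subset\mathcal X_0$ of measure less than $\eta$. The orthogonal cylinder over $O$ meets $\{|h|\le\delta\}$ in volume at most $c_1\eta\delta$, with $c_1$ independent of $\eta$ and $\delta$. The compact set $(\mathcal K\cap\mathcal X_0)\setminus O$ is covered by the interiors of finitely many boxes as above. For small $\delta$, these boxes and the cylinder cover $\mathcal K\cap\{|h|\le\delta\}$. So the left side of (3.4) is at most $c_1\eta\delta+o(\delta)$, and $\eta$ is arbitrary. □

The lower bound now follows by averaging over $W$, as in Yao's principle [15].

**Theorem 3.3.** *Let $x^{(0)}$ be the solution of (1.1) for a symmetric positive definite weight matrix $W_0$. Consider a randomized method with at most $k<m-n-\nu$ calls, and let $M,\eta>0$. Then every neighbourhood of $W_0$ contains a symmetric positive definite $W$ for which $\operatorname{err}(x^{(0)})>0$ and, with probability at least $1-\eta$, the output satisfies*

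$$x=x^{(0)}\qquad\text{or}\qquad\operatorname{err}(x)>M\operatorname{err}(x^{(0)}).\tag{3.5}$$

**Proof.** Replacing $b$ by $b-Ax^{(0)}$ does not change $\nu$, so assume that $x^{(0)}=0$. Then $A^{\mathrm T}W_0^{-1}b=0$. Let $\mathcal X$ be the cell through $W_0^{-1}$ with $U=\operatorname{span}\{a_2,\dots,a_n\}$. Its order is $n-1$, and $n-1+k\le m-\nu-2$. On $\mathcal X$,

$$x^*=(A^{\mathrm T}XA)^{-1}A^{\mathrm T}Xb=h(X)(A^{\mathrm T}XA)^{-1}e_1.$$

Let $\mathcal K\subset\mathcal X$ be a closed ball centred at $W_0^{-1}$, so small that the inverses of its elements lie in the given neighbourhood. If (3.5) fails, then $x\ne0$ and $\|Ax\|_X\le(M+1)\|Ax^*\|_X$. For $X\in\mathcal K$, compactness then gives $0<\|x\|_2\le c|h(X)|$ with a fixed $c$.

Draw $X$ uniformly from $\mathcal K\cap\{0<|h|\le\delta\}$. Since $h$ vanishes at the centre of $\mathcal K$, this set has volume at least a constant times $\delta$ for small $\delta$. By Lemma 3.2, for each seed the probability that (3.5) fails tends to zero with $\delta$. By dominated convergence, the same holds after averaging over the seed. Hence, for small $\delta$, there is an $X$ in this set for which (3.5) fails with probability less than $\eta$. Finally, $h(X)\ne0$ gives $x^*\ne x^{(0)}$. □

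Every vector $x^{(0)}$ solves (1.1) for some $W_0$, because the independent columns of $(A,b-Ax^{(0)})$ are orthonormal in some inner product. Hence, for every $A$ and $b$ and every $1\le k<m-n$, inequality (1.2) fails for some $W$. This remains true however $x^{(k)}$ is computed from $k$ products.

We next show that the number of calls in Theorem 3.3 is sharp.

**Theorem 3.4.** *Let $S$ attain the maximum defining $\nu$. There is a deterministic method which, for all $x^{(0)}$ and all $W\in\mathcal W_\beta$, achieves*

$$\operatorname{err}(x)\le\frac{\beta-1}{\beta+1}\operatorname{err}(x^{(0)}).$$

*It uses $m-n-\nu$ calls if $b_S\notin\operatorname{range}A_S$, and one more otherwise.*

**Proof.** Let $R_0=L_S\cap\operatorname{range}A$, which has dimension $n-\operatorname{rank}A_S$. Then $L_S\cap R_0^\perp$ has dimension

$$l=m-n-|S|+\operatorname{rank}A_S,$$

and $l+1$ is the stated number of calls.

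Make the calls $(S,f)$ with $f$ running through a basis of $L_S\cap R_0^\perp$. They return independent vectors $y_1,\dots,y_l\perp R_0$ with $Wy_i\in L_S$. If $y$ is in their span and $Wy\in R_0$, then $y^{\mathrm T}Wy=0$, so $y=0$. Therefore

$$L_S=\operatorname{span}\{Wy_1,\dots,Wy_l\}\oplus R_0.\tag{3.6}$$

In the last call, take $f$ equal to $b-Ax^{(0)}$ on $S$ and to zero elsewhere. It returns $y_0\perp L_S$ with $b-Ax^{(0)}-Wy_0\in L_S$. Decomposing this vector by (3.6), we obtain $r$ and $x'$ such that

$$Wr=b-Ax',\qquad r\perp R_0,\qquad A(x'-x^{(0)})\in R_0.$$

Thus $A(x'-x^{(0)})$ is $W^{-1}$-orthogonal to $A(x'-x^*)=W(r^*-r)$, and $\operatorname{err}(x')\le\operatorname{err}(x^{(0)})$.

Return $x=x'+\frac{2\beta}{\beta+1}A^+r$. Then

$$x-x^*=\Big(I-\frac{2\beta}{\beta+1}A^+W^{-1}A\Big)(x'-x^*).$$

The matrix $A^+W^{-1}A$ is self-adjoint in the inner product defined by $A^{\mathrm T}W^{-1}A$, and its eigenvalues lie in $[1/\beta,1]$. The estimate follows. □

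**Corollary 3.5.** *Let $k_*$ be the least number of calls with which a randomized method can achieve $\operatorname{err}(x)\le q\operatorname{err}(A^+b)$ for every $W\in\mathcal W_\beta$, with some fixed $q<1$ and some fixed positive probability.*

(a) *For products alone, $k_*=m-n$.*

(b) *Always $m-n-\nu\le k_*\le m-n-\nu+1$. For each $A$ and almost every $b$, $k_*=m-n-\nu$.*

(c) *If $\mathcal S$ consists of all sets of size at most $t\le m$, and any $n+1$ rows of $(A,b)$ are independent, then $k_*=\min\{m-n,\,m-t+1\}$.*

**Proof.** For the lower bounds, apply Theorem 3.3 with $W_0=sI$ and $M=1$. If $\nu=0$, Algorithm 1.1 supplies the upper bound. If $\nu>0$, use Theorem 3.4. In this case $\operatorname{rank}A_S<|S|$, so $b_S\notin\operatorname{range}A_S$ for almost every $b$. In (c) we have $\nu=\max\{0,t-n-1\}$, and if $\nu>0$ then $\operatorname{rank}(A_S,b_S)=n+1>\operatorname{rank}A_S$. □

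## 4. Optimal error bound

From now on only products are allowed, and the error is measured by $\varepsilon(x)$. We begin with three lemmas. The first starts from the hypercircle identity of Prager and Synge [12].

**Lemma 4.1.** *For all $x\in\mathbb R^n$ and $r\in\mathcal N$,*

$$\operatorname{err}(x)^2=\|b-Ax-Wr\|_{W^{-1}}^2-\|r^*-r\|_W^2.\tag{4.1}$$

*If $W\in\mathcal W_\beta$, $x=A^+(b-Wr)$ and $g=r^*-r$, then*

$$\operatorname{err}(x)^2\le g^{\mathrm T}E\,\psi(E)\,g,\qquad \psi(\lambda)=\frac{(\lambda-1)(\beta-\lambda)}\beta=\frac{1-\ell(\lambda)^2}{\sinh^2\theta}.\tag{4.2}$$

**Proof.** The two terms on the right of $b-Ax-Wr=A(x^*-x)+W(r^*-r)$ are $W^{-1}$-orthogonal. This proves (4.1). If $x=A^+(b-Wr)$, then $b-Ax-Wr=Eg\in\mathcal N$. Since $W^{-1}\preceq((1+\beta)I-W)/\beta$, identity (4.1) gives

$$\operatorname{err}(x)^2\le\beta^{-1}g^{\mathrm T}E\big((1+\beta)I-E\big)Eg-g^{\mathrm T}Eg,$$

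which is (4.2). □

The lower bound uses a resisting oracle, as in [11]. Its construction is modelled on the classical Schur algorithm for contractions. Each product will use up only one dimension, and will reduce a $2\times2$ determinant by a factor no smaller than $\rho$, whatever its direction.

Write $[Y]$ for the leading $2\times2$ block of a matrix $Y$. For $d\ge2$, define the $d\times d$ matrices

$$D_d^\pm=\operatorname{diag}\big(1\pm\rho,\ 1\pm\rho,\ (1\pm\rho)^2,\dots,(1\pm\rho)^2\big),$$

and let $\mathcal Y_d=\{Y=Y^{\mathrm T}:D_d^-\preceq Y\preceq D_d^+\}$.

**Lemma 4.2.** *Suppose that a deterministic procedure has access to $Y\in\mathcal Y_d$ only through at most $k\le d-2$ adaptively chosen products $Y^{-1}v$. Then there are an output $x$ and a matrix $C\in\mathbb R^{2\times2}$ with $|\det C|\ge\rho^k$ which have the following property. For every symmetric $K\in\mathbb R^{2\times2}$ with $\|K\|_2\le\rho$, the procedure returns $x$ for some $Y\in\mathcal Y_d$ with*

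$$[Y]=I+CKC^{\mathrm T}.$$

**Proof.** For $k=0$, take $C=I$ and $Y=\operatorname{diag}(I+K,I)$.

Let $k\ge1$. We may assume that a first product is made, with a vector $v\ne0$. The statement is invariant under orthogonal transformations acting separately on the first two and the last $d-2$ coordinates. So we may also assume that $v$ is a nonnegative combination of $e_2$ and $e_3$.

For $\rho\le\sigma\le1$, put $\gamma=\sqrt{1-\sigma^2}$ and

$$\tilde v=\gamma e_2+(\sigma-\rho)e_3,\qquad w=\sigma e_2-\gamma e_3,\qquad z_\pm=\gamma e_2+(\sigma\pm1)e_3.$$

The vector $\tilde v$ never vanishes, and its direction moves continuously from $e_2$ to $e_3$ as $\sigma$ goes from $\rho$ to $1$. Choose $\sigma$ so that $\tilde v$ is parallel to $v$. Let $B=(e_1,w,e_4,\dots,e_d)\in\mathbb R^{d\times(d-1)}$. Then

$$\tilde v\tilde v^{\mathrm T}+BD_{d-1}^\pm B^{\mathrm T}=D_d^\pm\mp\rho\,z_\pm z_\pm^{\mathrm T}.\tag{4.3}$$

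Indeed, in rows and columns 2 and 3, both sides equal

$$\begin{pmatrix}1\pm\rho\sigma^2&-\rho\gamma(1\pm\sigma)\\-\rho\gamma(1\pm\sigma)&1-2\rho\sigma+\rho^2\pm\rho\gamma^2\end{pmatrix},$$

and all their other entries are those of $D_d^\pm$.

By (4.3), for every $Y'\in\mathcal Y_{d-1}$ the matrix

$$Y=\tilde v\tilde v^{\mathrm T}+BY'B^{\mathrm T}\tag{4.4}$$

belongs to $\mathcal Y_d$. In particular $F=(\tilde v,B)$ is nonsingular, and

$$Y^{-1}=F^{-\mathrm T}\operatorname{diag}(1,Y'^{-1})F^{-1}.$$

Thus $Y^{-1}\tilde v=F^{-\mathrm T}e_1$ does not depend on $Y'$. Each later product with $Y^{-1}$ can be obtained from one product with $Y'^{-1}$. On the family (4.4), the procedure is therefore a procedure for $\mathcal Y_{d-1}$ with at most $k-1$ products. Let $x$ and $C'$ be given for it by induction.

With $C_1=\operatorname{diag}(1,\sigma)$ we have $[Y]=\operatorname{diag}(0,\gamma^2)+C_1[Y']C_1$, that is,

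$$[Y]-I=C_1([Y']-I)C_1.$$

So $C=C_1C'$ has the required property, and $|\det C|\ge\sigma\rho^{k-1}\ge\rho^k$. □

A Cayley transform carries this result over to weight matrices.

**Lemma 4.3.** *Suppose that a deterministic procedure makes at most $k\le d-2$ products with a symmetric $d\times d$ matrix $V$, where $I\preceq V\preceq\beta I$. Then there is an output $x$ with the following property. For every $\omega$ with $|\omega|\le1/\cosh((k+1)\theta)$, the procedure returns $x$ for some such $V$ for which $[V^{-1}]$ is a positive multiple of*

$$I+\omega R,\qquad R=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

**Proof.** Let $\Gamma=\operatorname{diag}(\sqrt{2s},\sqrt{2s},1+\rho,\dots,1+\rho)$. For $Y\in\mathcal Y_d$, set

$$V=\Gamma Y^{-1}\Gamma-s\operatorname{diag}(1,1,0,\dots,0).$$

Since $1+\rho=2s/(s+1)$ and $1-\rho=2/(s+1)$, the choices $Y=D_d^+$ and $Y=D_d^-$ give $V=I$ and $V=\beta I$, respectively. Hence $I\preceq V\preceq\beta I$ for all $Y\in\mathcal Y_d$. A product with $V$ costs one product with $Y^{-1}$, so Lemma 4.2 supplies $x$ and $C$.

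The matrix $[V^{-1}]^{-1}$ is the Schur complement of the trailing block of $V$. It therefore equals $2s[Y]^{-1}-sI$. With $\Sigma=[Y]-I$, this gives

$$[V^{-1}]=s^{-1}(I+\Sigma)(I-\Sigma)^{-1}.\tag{4.5}$$

Let $N=C^{-\mathrm T}C^{-1}$ and $\eta=-2N_{12}/(N_{11}+N_{22})$. As $N$ is positive definite, $|\eta|<1$. Take

$$\Sigma=\tau(R+\eta I),\qquad |\tau|\le\tau_0=\frac{\rho^{k+1}}{\sqrt{1-\eta^2}}.$$

The symmetric matrix $K=C^{-1}\Sigma C^{-\mathrm T}$ has trace zero by the choice of $\eta$. Hence

$$\|K\|_2=\sqrt{|\det K|}=\frac{|\tau|\sqrt{1-\eta^2}}{|\det C|}\le\rho,$$

and each of these matrices $\Sigma$ occurs with output $x$.

By (4.5), $[V^{-1}]$ is a multiple of

$$\big((1+\tau\eta)I+\tau R\big)\big((1-\tau\eta)I+\tau R\big)=\big(1+(1-\eta^2)\tau^2\big)I+2\tau R.$$

The multiple is positive because $[V^{-1}]\succ0$. The function $\omega(\tau)=2\tau/(1+(1-\eta^2)\tau^2)$ is odd and continuous, and

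$$\omega(\tau_0)\ge\frac{2\rho^{k+1}}{1+\rho^{2k+2}}=\frac1{\cosh((k+1)\theta)}.$$

It therefore takes all the required values. □

We can now determine the optimal bound.

**Theorem 4.4.** *Fix $A$ of rank $n$, $b\notin\operatorname{range}A$ and $\beta>1$. Over all deterministic methods with at most $k$ products with $W$,*

$$\min_{\text{method}}\ \sup_{W\in\mathcal W_\beta}\varepsilon(x)=\begin{cases}\dfrac1{\sinh((k+1)\theta)},&0\le k<m-n,\\[2mm]0,&k\ge m-n.\end{cases}\tag{4.6}$$

*Algorithm 2.1 attains the first value. Moreover, let $k<m-n$ and $0\le\delta\le1/\sinh((k+1)\theta)$. Then for each such method there is a $W\in\mathcal W_\beta$ with*

$$\varepsilon(x)\ge\varepsilon(A^+b)=\delta.\tag{4.7}$$

**Proof.** For $k\ge m-n$, use Algorithm 1.1. For $\lambda\in[1,\beta]$, write $\ell(\lambda)=\cos\phi$. The polynomial in (2.3) satisfies

$$\psi(\lambda)p_k(\lambda)^2=\frac{\sin^2((k+1)\phi)}{\sinh^2((k+1)\theta)}.$$

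By (2.2) and (4.2), Algorithm 2.1 has $\varepsilon(x^{(k)})\le1/\sinh((k+1)\theta)$. It remains to prove (4.7).

Put $d=m-n+1$ and $x^{(0)}=A^+b$. An orthogonal change of coordinates preserves $\mathcal W_\beta$ and the class of methods. After such a change and a scaling of $b$, we may assume that

$$\operatorname{range}A=\operatorname{span}\{e_1,e_{d+1},\dots,e_m\},\qquad b-Ax^{(0)}=e_2.$$

Restrict the method to matrices $W=\operatorname{diag}(V,I_{n-1})$, and let $x$ be the output supplied by Lemma 4.3.

Suppose that $[V^{-1}]=c(I+\omega R)$ with $c>0$. The vector $e_2-\omega e_1$ is then $W^{-1}$-orthogonal to $\operatorname{range}A$. Thus

$$A(x^*-x^{(0)})=\omega e_1,\qquad \|b-Ax^*\|_{W^{-1}}^2=c(1-\omega^2).$$

Let $\xi$ be the first coordinate of $A(x-x^{(0)})$. It does not depend on $\omega$, and

$$\varepsilon(x^{(0)})=\frac{|\omega|}{\sqrt{1-\omega^2}},\qquad \varepsilon(x)\ge\frac{|\xi-\omega|}{\sqrt{1-\omega^2}}.$$

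Choose $\omega$ with $|\omega|=\delta/\sqrt{1+\delta^2}$ and $\xi\omega\le0$. Then $|\omega|\le1/\cosh((k+1)\theta)$, so Lemma 4.3 provides a matrix $V$ for this $\omega$, and (4.7) follows. □

## 5. Comparison results

In this section the two parameter-free algorithms are measured against (4.6). We first give a valid replacement for (1.2). We also show that Algorithm 1.1 is not optimal even with a perfect preconditioner, $P=0$. The example adapts the interpolation construction of worst-case CG problems (cf. Greenbaum [9]).

**Theorem 5.1.** *Let $x^{(k)}$ be generated by Algorithm 1.1.*

(a) *If $W\in\mathcal W_\beta$ and $\kappa=(1+\|P\|_2^2)\beta$, then*

$$\varepsilon(x^{(k)})\le\frac{\sqrt{\kappa-1}}{T_k\big(\frac{\kappa+1}{\kappa-1}\big)}.$$

(b) *If $A=(I,0)^{\mathrm T}$ and $2\le k<m-n$, then*

$$\frac{\sqrt3/4}{\sinh\theta\,\cosh k\theta}\le\sup_{b,\ W\in\mathcal W_\beta}\varepsilon(x^{(k)})\le\frac1{\sinh\theta\,\cosh k\theta}.$$

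**Proof.** (a) Let $G=Z^{\mathrm T}WZ$, so that $I\preceq G\preceq\kappa I$. Write $r^*=Zr_2^*$ and $g=r_2^*-r_2^{(k)}$. The first $n$ entries of $b-Ax^{(k)}-WZr_2^{(k)}$ vanish. Multiplication by $Z^{\mathrm T}$ shows that the remaining entries form $Gg$. By (4.1) and $W^{-1}\preceq I$,

$$\operatorname{err}(x^{(k)})^2\le\|Gg\|_2^2-\|g\|_G^2\le(\kappa-1)\|g\|_G^2.$$

Now apply the standard CG bound to $\|g\|_G$, and use $\|r_2^*\|_G=\|b-Ax^*\|_{W^{-1}}$.

(b) Here Algorithm 1.1 is CG for (2.2), and $E$ is the trailing block of $W$. The upper bound follows from (4.2), the inequality $\psi\le1/\sinh^2\theta$, and the CG bound $\|g\|_E\le\|r^*\|_E/\cosh k\theta$.

For the lower bound, define $\lambda_0,\dots,\lambda_k$ by $\ell(\lambda_i)=\cos(i\pi/k)$. Let $c_i$ be the value at zero of the $i$th Lagrange polynomial for these nodes. Then

$$\sum_ic_iq(\lambda_i)=q(0)\qquad(\deg q\le k).\tag{5.1}$$

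The sign of $c_i$ is $(-1)^i$. Taking $q=T_k\circ\ell$ therefore gives $\sum|c_i|=\cosh k\theta$. Put $j=\lfloor k/2\rfloor$ and

$$\mu_i=\frac{|c_i|}{2\cosh k\theta}\quad(i\ne j),\qquad \mu_j=\frac{|c_j|}{2\cosh k\theta}+\frac12,$$

so that $\sum\mu_i=1$. Take $E=\operatorname{diag}(\lambda_0,\dots,\lambda_k,1,\dots,1)$. Choose $b$ so that $r_2^*$ has the entries $c_i/\sqrt{\mu_i\lambda_i}$, followed by zeros. Then

$$\|r^*\|_E^2=\sum_i c_i^2/\mu_i\le2\cosh^2k\theta.\tag{5.2}$$

Let $p$ be the polynomial of degree at most $k$ with $p(\lambda_i)=\mu_i/c_i$. By (5.1), $p(0)=1$. Also by (5.1), $p(E)r_2^*$ is $E$-orthogonal to $q(E)r_2^*$ whenever $\deg q\le k$ and $q(0)=0$. Hence the CG error is $g=p(E)r_2^*$, and $\lambda_ig_i^2=\mu_i$.

Let $W$ agree with $\operatorname{diag}(I,E)$, except that on the first coordinate and the coordinate carrying $\lambda_j$ it has the block

$$\begin{pmatrix}1+\beta-\lambda_j&\sqrt{\beta\psi(\lambda_j)}\\\sqrt{\beta\psi(\lambda_j)}&\lambda_j\end{pmatrix}.$$

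This block has eigenvalues $1$ and $\beta$. So $W\in\mathcal W_\beta$ and $(W^{-1})_{11}=\lambda_j/\beta$. Since $x^{(k)}-x^*=\sqrt{\beta\psi(\lambda_j)}\,g_je_1$, we obtain

$$\operatorname{err}(x^{(k)})^2=\psi(\lambda_j)\mu_j\ge\frac{\sin^2(j\pi/k)}{2\sinh^2\theta}\ge\frac3{8\sinh^2\theta}.$$

Division by (5.2) completes the proof. □

In (b), the worst-case error thus exceeds the optimum (4.6) by at least $\sqrt3/4$ times

$$\frac{\sinh((k+1)\theta)}{\sinh\theta\,\cosh k\theta}=1+\frac{\tanh k\theta}{\tanh\theta}.$$

This quantity tends to $k+1$ as $\beta\to\infty$, and to $(s+1)^2/(2s)$ as $k\to\infty$. The loss can be avoided without estimating any parameter.

**Theorem 5.2.** *For all $W\in\mathcal W_\beta$ and $k\ge0$, Algorithm 2.2 satisfies*

$$\varepsilon(x^{(k)})\le\frac{2\mathrm e}{\sinh((k+1)\theta)}.$$

**Proof.** We have $\psi(\lambda)/\lambda=(1+\beta-\lambda-\beta/\lambda)/\beta\le(s-1)^2/\beta$. So (4.2) gives

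$$\operatorname{err}(x^{(k)})\le\frac{s-1}s\,\|\Pi b-Er^{(k)}\|_2.$$

Let $g^{(i)}$ be the errors of CG for (2.2), started from zero. The residuals $Eg^{(i)}$ are mutually orthogonal. Comparison with a gradient step of length $1/\beta$ shows that

$$\|Eg^{(i)}\|_2^2\le\beta\big(\|g^{(i)}\|_E^2-\|g^{(i+1)}\|_E^2\big).$$

Let $1\le j\le k+1$ and $l=k+1-j$. The mean of the CG iterates with indices $l,\dots,k$ therefore has residual norm at most $s\|g^{(l)}\|_E/j$. This mean is admissible in step (1) of Algorithm 2.2, so

$$\varepsilon(x^{(k)})\le\frac{s-1}{j\cosh l\theta}.\tag{5.3}$$

Put $J=\lfloor1/(1-\rho)\rfloor$, so that $1/(J+1)<1-\rho\le1/J$. The function $u(1-u)^{J-1}$ increases on $[0,1/J]$. Hence

$$J(1-\rho)\rho^{J-1}\ge\Big(\frac J{J+1}\Big)^J>\frac1{\mathrm e}.$$

Since $s-1=2\rho/(1-\rho)$, this says that $(s-1)\mathrm e^{J\theta}/J<2\mathrm e$.

If $J\le k+1$, take $j=J$ in (5.3) and use $\sinh((k+1)\theta)\le\mathrm e^{J\theta}\cosh l\theta$. Otherwise take $j=k+1$ and use $(\sinh j\theta)/j\le(\sinh J\theta)/J\le\mathrm e^{J\theta}/J$. In both cases the result follows. □

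## 6. Remarks and conclusions

Scaling $W$ changes neither $\varepsilon$ nor the output of Algorithm 2.2. Hence Theorem 5.2 holds for every $W$ with $\operatorname{cond}(W)\le\beta$. For deterministic methods, knowing the spectral interval thus improves the worst-case error by at most a factor $2\mathrm e$.

The 2-cyclic SOR method of [16] uses the family $\mathcal S=\{\emptyset,\{n+1,\dots,m\}\}$, with two calls per sweep. For this family $m-n-\nu=\operatorname{rank}(A_2,b_2)$, where $b_2$ consists of the last $m-n$ entries of $b$. Generically this rank is $\min\{m-n,n+1\}$. By Theorem 3.3, no choice of relaxation parameters and no acceleration can guarantee a reduction of the initial error with fewer calls.

The matrices in Theorem 3.3 make the initial error small compared with the residual. For deterministic methods using products, Theorem 4.4 says how small it has to be. Suppose it is known that $W\in\mathcal W_\beta$ and $\varepsilon(A^+b)=\delta$, where $0<\delta\le1/\sinh\theta$. Then the number of products needed to guarantee any improvement on $A^+b$ is exactly

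$$\min\Big\{m-n,\ \Big\lfloor\frac{\operatorname{arsinh}(1/\delta)}\theta\Big\rfloor\Big\}.$$

Our results have two limitations. First, operations with $A$ are not counted. This strengthens the lower bounds, but Algorithms 2.1 and 2.2 solve an ordinary least squares problem at each step, which may cost more than the solves with $A_1$ in Algorithm 1.1. Second, the lower bound in (4.6) is proved only for deterministic methods, and we have not determined the corresponding value for randomized ones. The threshold $m-n$ for reducing the initial error holds for both, and Algorithm 1.1 attains it by finite termination.

## References

[1] P. Bloomfield and G.S. Watson, The inefficiency of least squares, *Biometrika* **62** (1975) 121–128.

[2] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, The gradient complexity of linear regression, *Proc. 33rd Conference on Learning Theory*, PMLR **125** (2020) 627–647.

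[3] C. Chen, E.N.W. Epperly, M.W. Mahoney, R.A. Meyer and J. Urschel, A new angle on matrix-vector complexity, arXiv:2611.31955, 2026.

[4] A.W. Chou, On the optimality of Krylov information, *J. Complexity* **3** (1987) 26–40.

[5] M. Dereziński, E.N. Epperly and R.A. Meyer, The matrix-vector complexity of $Ax=b$, *Proc. 39th Conference on Learning Theory*, PMLR **336** (2026) 1737–1770.

[6] P. Foschi, Preconditioned conjugate gradient methods for the estimation of general linear models, arXiv:2510.14471, 2025.

[7] G.H. Golub and R.S. Varga, Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods, Part I, *Numer. Math.* **3** (1961) 147–156.

[8] N.I.M. Gould, M.E. Hribar and J. Nocedal, On the solution of equality constrained quadratic programming problems arising in optimization, *SIAM J. Sci. Comput.* **23** (2001) 1376–1395.

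[9] A. Greenbaum, Comparison of splittings used with the conjugate gradient algorithm, *Numer. Math.* **33** (1979) 181–193.

[10] A.S. Nemirovsky, On optimality of Krylov's information when solving linear operator equations, *J. Complexity* **7** (1991) 121–130.

[11] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, New York, 1983).

[12] W. Prager and J.L. Synge, Approximations in elasticity based on the concept of function space, *Quart. Appl. Math.* **5** (1947) 241–269.

[13] O. Shamir, A simple complexity lower bound for solving $Ax=b$, arXiv:2609.10874, 2026.

[14] J.F. Traub and H. Woźniakowski, On the optimal solution of large linear systems, *J. ACM* **31** (1984) 545–559.

[15] A.C. Yao, Probabilistic computations: toward a unified measure of complexity, *Proc. 18th Symposium on Foundations of Computer Science* (1977) 222–227.

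[16] J.Y. Yuan and A.N. Iusem, Preconditioned conjugate gradient method for generalized least squares problems, *J. Comput. Appl. Math.* **71** (1996) 287–297.
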